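# The Exact Bias-Variance Frontier of Hybrid Generative-Discriminative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative classifier can be trained on a convex combination of its joint and conditional log-likelihoods. We prove that this recipe is optimal among all learning algorithms, leading constant included. For any regular parametric model, we find in closed form the smallest cumulative classification loss that can be guaranteed at a given Kullback-Leibler distance from the model. One adaptive hybrid attains it at all distances, and no algorithm improves on it outside a null set of parameters. The gain over both pure methods can be exponential in the class separation. It is also present when the model is correct, if guarantees must hold with high confidence. Finally, we determine the exact frontier for the test loss on i.i.d. data.

## 1 Introduction

Generative training fits a joint model of inputs and labels, while discriminative training fits only its conditional part. The first is more efficient when the model holds [3], and the second is safer when it does not [4, 5, 6]. Bouchard and Triggs [2] proposed to mix the two log-likelihoods with a weight $\lambda$. Lasserre, Bishop and Minka [7] objected that this criterion lacks a probabilistic justification, and coupled two copies of the parameter instead. Bouchard [1] placed these Hybrid Generative-Discriminative (HGD) methods in one framework and gave a sufficient condition for an intermediate weight to beat both extremes. For a fixed wrong model the gain is of order $1/n^2$, and it was computed for general regularizers in [8].

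These analyses compare the members of a given family. They leave open the underlying question: what is the best tradeoff that *any* algorithm can extract from an inexact generative model, and does a hybrid reach it?

We answer this question for the area under the learning curve, that is, the total excess loss on $n$ labels predicted in turn. Let $J_D$ and $J_G$ be the conditional and joint Fisher informations at $\theta$, and let $J_\lambda=(1-\lambda)J_D+\lambda J_G$. Suppose the law of the sample is within divergence $\rho\log n$ of the model at $\theta$ and is otherwise arbitrary. Then the best possible guarantee is $(\Psi(\rho)+o(1))\log n$, where

$$\Psi(\rho)=\inf_{0<\lambda<1}\Big\{\underbrace{\frac{\lambda}{1-\lambda}\,\rho}_{\text{bias}}+\underbrace{\frac12\operatorname{tr}\big(J_DJ_\lambda^{-1}\big)}_{\text{variance}}\Big\}.\tag{1}$$

A mixture of the estimators of [2] attains (1) without knowing $\rho$. The model of the inputs is useful exactly when $\rho$ is below an explicit threshold. The same curve gives the best guarantee at confidence $1-n^{-\rho}$ when the model is correct.

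The closest results belong to two other fields. In universal prediction, a model with $k$ parameters costs $\frac k2\log n$ [9, 10]. This leading term persists in the Rényi and misspecified settings studied in [11, 12, 14]. In our problem it varies with $\rho$, because the inputs carry information but are not scored. In econometrics, the Kullback-Leibler penalty is the criterion of [15], and Andrews, Li and Shang [16] show that maximum likelihood stays optimal under it for estimating $\theta$. We find that this fails for predicting labels. For a scalar target under local misspecification of known size, optimal ridge-type weightings appear in [17, 18]. The price of not knowing that size is studied in [19], and three standard estimators are compared in [20].

Several of our tools are borrowed. The converse adapts Rissanen's volume argument [9]. Proposition 1 combines the $\alpha$-NML predictor [11, 12] with a backward induction similar to that of [13]. Proposition 2 completes a square, as in risk-sensitive control [21]. The weights in Theorem 3 resemble Pinsker's [22].

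Section 2 defines the problem and shows where the interpolated likelihood comes from. Section 3 contains the optimality results, and Section 4 evaluates them on the Gaussian model of [1].

## 2 Hybrid Generative-Discriminative learners

A data point is $z=(x,c)$, with the label $c$ in a finite set. The model is a family of positive densities $P(x,c|\theta)$ with laws $P_\theta$. The set $\Theta\subset\mathbb R^k$ is compact and convex with non-empty interior. On a sample $z_1,\dots,z_t$, put

$$L_G(\theta)=\sum_i\log P(x_i,c_i|\theta),\qquad L_D(\theta)=\sum_i\log P(c_i|x_i,\theta),\qquad L_\lambda=(1-\lambda)L_D+\lambda L_G .$$

The *interpolation estimator* $\hat\theta_{\lambda,t}$ is a measurable maximizer of $L_\lambda(\theta)+\log P(\theta)$, where the log-prior is continuously differentiable. We always write $s=\lambda/(1-\lambda)$, so that $L_\lambda$ is proportional to $L_D+sL_G$.

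**Definition 1** A *learner* $A$ maps every sample $z_1,\dots,z_t$ and input $x$ to a distribution $A_t(c|x)$ on labels. Its *regret* is

$$R_n(A,\theta)=\sum_{t=0}^{n-1}\log\frac{P(c_{t+1}|x_{t+1},\theta)}{A_t(c_{t+1}|x_{t+1})}.$$

A *source* is any law $Q$ of $(z_1,\dots,z_n)$.

A learner need not use the model. A source may violate any part of it: the law of the inputs, the law of the labels, or independence.

**Definition 2** For $\rho>0$, the *worst-case regret* and the *high-confidence regret* are

$$W_n(A,\theta,\rho)=\sup\{E_QR_n(A,\theta):\ \mathrm{KL}(Q\|P_\theta^n)\le\rho\log n\},$$

$$H_n(A,\theta,\rho)=\inf\{u:\ P_\theta^n(R_n(A,\theta)>u)\le n^{-\rho}\}.$$

We use three standard facts.

- **F1** (Gibbs variational formula) For $s>0$, $\sup_Q\{E_QR-s\,\mathrm{KL}(Q\|P)\}=s\log E_Pe^{R/s}$.
- **F2** The Bayesian mixture of learners $A^i$ with weights $w_i$ has regret at most $R_n(A^i,\theta)+\log(1/w_i)$ for every $i$.
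- **F3** Suppose that over some range of steps the labels are drawn from the forecasts of $A'$. Given the earlier data, the probability that $A$ has a loss smaller than that of $A'$ by $u$ or more over that range is at most $e^{-u}$. This is Markov's inequality for a likelihood ratio.

The interpolated likelihood is not put into these definitions, but it comes out of them at every sample size.

**Proposition 1** (*exact finite-sample tradeoff*) Let the input space be finite, let $P(z|\theta)$ be continuous in $\theta$, and let $0<\lambda<1$. For a prior $\pi$, define

$$G_n(z_{1:n})=\int e^{L_\lambda(\theta)/\lambda}\,\pi(d\theta),\qquad G_t(z_{1:t})=\sum_x\Big(\sum_cG_{t+1}(z_{1:t},(x,c))^\lambda\Big)^{1/\lambda}.$$

The smallest $v$ for which some learner satisfies $E_QR_n(A,\theta)\le s\,\mathrm{KL}(Q\|P_\theta^n)+v$ for all $\theta$ and $Q$ is $s\log\max_\pi G_0$. It is attained by $A_t(c|x)\propto G_{t+1}(z_{1:t},(x,c))^\lambda$ with a maximizing $\pi$.

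**Proof** Write $A(z_{1:n})=\prod_tA_t(c_{t+1}|x_{t+1})$. By F1 and the identity $L_G+L_D/s=L_\lambda/\lambda$, the optimal value of $e^{v/s}$ is

$$\min_A\max_\pi\sum_{z_{1:n}}G_n(z_{1:n})\,A(z_{1:n})^{-1/s}.$$

The functions $A(\cdot)$ form a compact convex set. Since $G_n$ is bounded away from $0$ and $\infty$, nothing is lost by bounding $A$ away from $0$. The objective is then continuous, convex in $A$ and linear in $\pi$, so it has a saddle point.

By Hölder's inequality, the minimum of $\sum_cG(c)q(c)^{-1/s}$ over distributions $q$ is $(\sum_cG(c)^\lambda)^{1/\lambda}$, attained only at $q\propto G^\lambda$. Backward induction gives the value $G_0$ and the unique best response to $\pi$. $\square$

**An adaptive hybrid** The rule above is impractical and depends on $n$ and $\lambda$. We will show that ordinary MAP estimates suffice.

Let $A^D$ be the discriminative Bayes learner, which weights $\theta$ by $e^{L_D(\theta)}$ under the uniform prior $\pi_0$. Let $A^{\lambda,T}$ follow $A^D$ for the first $T$ labels and then predict with $P(c|x,\hat\theta_{\lambda,t})$. Fix positive weights $w_\lambda$, summing to one, on the rational $\lambda\in(0,1)$. The *adaptive hybrid* $A^\star$ is the Bayesian mixture with weight $1/2$ on $A^D$ and weight $w_\lambda/(2T(T+1))$ on $A^{\lambda,T}$ for $T\ge1$. It thus chooses $\lambda$ by past predictive performance, a sequential form of cross-validation.

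**Semi-supervised learning** If each labelled point comes with $\tau$ unlabelled inputs, these can be regarded as part of $x$. The results below then apply with $J_G$ replaced by $J_G+\tau(J_G-J_D)$. The unlabelled log-likelihood receives the same weight $\lambda$, so no second tuning parameter is needed.

## 3 Theoretical results

We assume the following.

**C1** The functions $\log P(x,c|\theta)$ and $\log P(c|x,\theta)$ are three times continuously differentiable in $\theta$. Their derivatives of orders 1 to 3 are bounded on $\Theta$ by some $B(z)\ge1$ with $\sup_\theta E_\theta B^p<\infty$ for all $p$.

**C2** The map $\theta\mapsto P_\theta$ is injective, and $J_G$ is positive definite in the interior of $\Theta$.

This covers Naive Bayes and linear and quadratic discriminant analysis on compact convex sets of non-degenerate parameters. The likelihood need not be concave, and $J_D$ may be singular.

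Fix an interior $\theta$ and write $E$ for expectation under the model at $\theta$. The conditional and joint scores are $a=\nabla\log P(c|x,\theta)$ and $g=\nabla\log P(x,c|\theta)$. Then $J_G=Egg^\top$ and $J_D=Eaa^\top=Eag^\top$, and these are also the expected negative Hessians.

The eigenvalues $\kappa_j\in[0,1]$ of $J_G^{-1}J_D$ are the relative efficiencies of discriminative learning. In *canonical coordinates*, $J_G=I$ and $J_D=\operatorname{diag}(\kappa_j)$. There $a^\perp=a-J_Dg$ is uncorrelated with $g$ and has covariance $\operatorname{diag}(\nu_j)$, with $\nu_j=\kappa_j(1-\kappa_j)$. Define

$$v(s)=\frac12\sum_j\Big(\kappa_j+\frac{\nu_j}{\kappa_j+s}\Big),\qquad \rho_s=-v'(s)=\frac12\sum_j\frac{\nu_j}{(\kappa_j+s)^2}.\tag{2}$$

Then $v(s)=\frac12\operatorname{tr}(J_DJ_\lambda^{-1})$, a trace that already appears in Proposition 3 of [1], and $\Psi(\rho)=\inf_{s>0}\{s\rho+v(s)\}$. Let $d=\operatorname{rank}J_D$ and

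$$\rho_c=\frac12\sum_{\kappa_j>0}\Big(\frac1{\kappa_j}-1\Big).$$

Since $v$ is convex with $v(0+)=d/2$, there are two cases.

- If $0<\rho<\rho_c$, the infimum is attained at the unique $s$ with $\rho_s=\rho$, and $\Psi(\rho)<d/2$.
- If $\rho\ge\rho_c$, then $\Psi(\rho)=d/2$, the classical cost of learning $d$ conditional parameters discriminatively.

**Notation** The functions $y,w,\psi,r,\chi$ of $z$ below are $\mathbb R^k$-valued, centred, and have all moments. We write $\bar y_t=\frac1t\sum_{i\le t}y(z_i)$. Inside a term indexed by $t$, an unbarred function is evaluated at $z_{t+1}$. The letter $K$ denotes constants.

We write $X_t=\mathcal O(t^\beta)$ if $\|X_t\|_{L^p}\le K_pt^\beta$ for every $p$. We write $\simeq$ for equality up to the sum of an $\mathcal O(t^{-3/2})$ term and an $\mathcal O(t^{-1})$ martingale difference.

Fix $\epsilon\in(0,1)$ and put $T=\lceil n^\epsilon\rceil$ and $m=\log(n/T)$. Unmarked sums over $t$ run from $T$ to $n-1$. An event is *overwhelming* if its complement has $P_\theta^n$-probability $O(n^{-p})$ for every $p$. By the Minkowski and Burkholder inequalities, summing a relation $\simeq$ leaves an error $\mathcal O(T^{-1/2})$. By Markov's inequality, this error is bounded by 1 on an overwhelming event.

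**Definition 3** Estimators $\tilde\theta_t\in\Theta$ are *regular* at $\theta$, with influence function $\psi$, if $\tilde\theta_t-\theta=\bar\psi_t+\mathcal O(1/t)$ and $E\psi g^\top=I$.

**Lemma 1** For $0<\lambda\le1$, the estimator $\hat\theta_{\lambda,t}$ is regular with $\psi_\lambda=J_\lambda^{-1}((1-\lambda)a+\lambda g)$. This also holds for $\lambda=0$ if the conditional model is identifiable and $J_D$ is invertible.

**Proof** Let $F_t(\vartheta)=(L_\lambda(\theta)-L_\lambda(\vartheta))/t$ and $F=EF_t$. The function $F$ is positive away from $\theta$, and at $\theta$ it has gradient $0$ and Hessian $J_\lambda\succ0$. Hence $F(\vartheta)\ge\|\vartheta-\theta\|^2/K$.

Let $D_t=\sup_\Theta\|\nabla F_t-\nabla F\|$. For $p>k$, Morrey's inequality bounds $D_t^p$ by a multiple of

$$\int_\Theta\big(\|\nabla F_t-\nabla F\|^p+\|\nabla^2F_t-\nabla^2F\|^p\big).$$

Moment bounds for i.i.d. means then give $D_t=\mathcal O(t^{-1/2})$. With $\Delta=\hat\theta_{\lambda,t}-\theta$, maximality gives $F(\hat\theta_{\lambda,t})\le(D_t+K/t)\|\Delta\|$, so $\Delta=\mathcal O(t^{-1/2})$.

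The maximizer is therefore interior, except with probability $O(t^{-p})$ for all $p$. Expanding the first-order condition gives $J_\lambda\Delta=-\nabla F_t(\theta)+\mathcal O(1/t)$. $\square$

**Lemma 2** For a regular estimator with influence function $\psi$,

$$\log\frac{P(c_{t+1}|x_{t+1},\theta)}{P(c_{t+1}|x_{t+1},\tilde\theta_t)}\simeq-\bar\psi_t^\top a+\tfrac12\bar\psi_t^\top J_D\bar\psi_t.\tag{3}$$

The same holds for the joint density, with $g$ and $J_G$. For all $y$ and $w$,

$$(t+1)\bar y_{t+1}\bar w_{t+1}^\top-t\,\bar y_t\bar w_t^\top\simeq\bar y_tw^\top+y\bar w_t^\top-\bar y_t\bar w_t^\top+E[yw^\top]/t.\tag{4}$$

**Proof** For (3), expand to second order in $\Delta=\tilde\theta_t-\theta$. Two terms are $\mathcal O(1/t)$ martingale differences: $(\Delta-\bar\psi_t)^\top a$, and the quadratic form in $\Delta$ of the centred Hessian. The other errors are $\mathcal O(t^{-3/2})$.

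The left side of (4) is exactly $\frac t{t+1}(\bar y_tw^\top+y\bar w_t^\top-\bar y_t\bar w_t^\top)+\frac1{t+1}yw^\top$, and the claim follows. $\square$

The hardest sources react to the current error of an estimator. The next lemma describes them.

**Lemma 3** (*feedback sources*) Suppose $E\psi r^\top=\alpha I$ with $0\le\alpha<1/2$. Put $V=E\psi\psi^\top$, $\Gamma=Err^\top$, $h_t=\bar\psi_t$, $\tilde h_t=h_t\mathbf 1\{\|h_t\|\le t^{-2/5}\}$ and

$$M=\prod_{t=T}^{n-1}\frac{(1+\tilde h_t^\top r/2)^2}{1+\tilde h_t^\top\Gamma\tilde h_t/4}.$$

Each factor has conditional mean one, so $Q=M\cdot P_\theta^n$ is a source.

(a) On an overwhelming event, $\log M=\sum(h_t^\top r-\frac12h_t^\top\Gamma h_t)+O(1)$.

(b) $E_Q\|\bar y_t\|^2=O(1/t)$ for every $y$, and overwhelming events have $Q$-probability tending to 1.

(c) Let $\langle y,w\rangle=m^{-1}\sum\bar y_t\bar w_t^\top$. Up to terms that vanish in $Q$-probability,

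$$m^{-1}\sum y\,\bar w_t^\top=E[yr^\top]\langle\psi,w\rangle,\tag{5}$$

$$\langle y,w\rangle=E[yw^\top]+E[yr^\top]\langle\psi,w\rangle+\langle y,\psi\rangle E[rw^\top].\tag{6}$$

In particular, $\langle\psi,\psi\rangle\to V/(1-2\alpha)$ and $m^{-1}\log M\to\operatorname{tr}(\Gamma V)/(2-4\alpha)$.

**Proof** (a) On an overwhelming event, $\tilde h_t=h_t$ and $|\xi_t|\le1$ for all $t\ge T$, where $\xi_t=h_t^\top r$. The logarithm of a factor is then

$$\xi_t-\tfrac14\xi_t^2-\tfrac14h_t^\top\Gamma h_t+O(|\xi_t|^3+\|h_t\|^4).$$

It remains to note that $\xi_t^2\simeq h_t^\top\Gamma h_t$.

(b) Under $Q$ and for $t\ge T$, the variable $y(z_{t+1})$ has bounded conditional second moment, and its conditional mean is

$$E[yr^\top]\tilde h_t+O(\|\tilde h_t\|^2).\tag{7}$$

So $e_t=E_Q\|th_t\|^2$ satisfies $e_t=t\operatorname{tr}V$ for $t\le T$, and afterwards

$$e_{t+1}\le\big(1+(2\alpha+Kt^{-2/5})/t\big)e_t+K.$$

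As $2\alpha<1$, induction gives $e_t=O(t)$. By (7), $t\bar y_t$ is a martingale plus a drift, each with $L^2(Q)$ norm $O(\sqrt t)$. This proves the first claim.

The logarithm of a factor is at most $\tilde h_t^\top r+(\tilde h_t^\top r)^2/4$, whose conditional $Q$-mean is $O(\|h_t\|^2)$. Hence $\mathrm{KL}(Q\|P_\theta^n)=O(\log n)$. The second claim follows from the data processing bound

$$Q(F)\log\frac1{P_\theta^n(F)}\le\mathrm{KL}(Q\|P_\theta^n)+\log2.$$

(c) In (5), replace $y$ by its conditional mean (7). The discarded martingale has variance $O(\log n)$. The error $\sum t^{-4/5}\|\bar w_t\|$ has bounded mean, and $\tilde h_t=h_t$ for all $t\ge T$ with probability tending to 1. This proves (5).

For (6), sum (4), which is legitimate under $Q$ by (b). The boundary terms are bounded in probability, and (5) applies to the first two sums. The final limits follow from (6), (5) and (a). $\square$

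Now fix $0<\lambda<1$ and choose

$$\psi=\psi_\lambda,\qquad r=g-V^{-1}\psi.\tag{8}$$

Thus $r$ is the part of the joint score that the hybrid estimator does not use. We have $E\psi r^\top=0$, so $\alpha=0$, and $\Gamma=J_G-V^{-1}$. In canonical coordinates $\psi=g+(J_D+sI)^{-1}a^\perp$, which shows that $V\succeq I$ is invertible. Put $N=J_D+s\Gamma$. Direct calculation gives

$$N\psi=a+sr,\qquad0\preceq N\preceq J_D+sJ_G,\qquad\tfrac12\operatorname{tr}(\Gamma V)=\rho_s,\qquad\tfrac12\operatorname{tr}(NV)=v(s).\tag{9}$$

Let $\hat R$ be the regret of the forecasts $P(c|x,\hat\theta_{\lambda,t})$ on labels $T+1,\dots,n$. For a symmetric matrix $\Sigma$, let $U_t(\Sigma)=\frac t2h_t^\top\Sigma h_t$. Finally let

$$\hat M=\prod_{t=T}^{n-1}\frac{P(z_{t+1}|\hat\theta_{\lambda,t})}{P(z_{t+1}|\theta)}.$$

**Proposition 2** (*two identities*) With the choice (8), on an overwhelming event,

$$\hat R=s\log M+v(s)\,m+U_T(N)-U_n(N)+O(1),\tag{10}$$

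$$\log M=\log\hat M+\tfrac k2m+U_T(V^{-1})-U_n(V^{-1})+O(1).\tag{11}$$

**Proof** Summing (4) gives

$$U_n(\Sigma)-U_T(\Sigma)=\sum\big(h_t^\top\Sigma\psi-\tfrac12h_t^\top\Sigma h_t\big)+\tfrac m2\operatorname{tr}(\Sigma V)+O(1).$$

For $\Sigma=N$, relations (9), (3) and Lemma 3(a) identify the sum as $-\hat R+s\log M+O(1)$. For $\Sigma=V^{-1}=J_G-\Gamma$ we have $\Sigma\psi=g-r$, and the sum is $\log\hat M-\log M+O(1)$. $\square$

By (10), the hybrid exceeds its variance term only by $s$ times a log-likelihood ratio, which a source must pay for in divergence. By (11), the source $Q$ is, up to a volume factor, the process that draws each point from the hybrid's current fit. On that process no learner can beat the hybrid. These two facts will give matching bounds.

**Lemma 4** Let $0\le\rho'<\rho$. Suppose that for $n=2^i$ there are sources with densities $M$ relative to $P_\theta^n$ under which, with probability tending to 1, $M\le n^{\rho'}$ and $R_n(A,\theta)\ge u\log n$. Then $W_n(A,\theta,\rho)$ and $H_n(A,\theta,\rho)$ are at least $(u-o(1))\log n$ as $n\to\infty$ through all integers.

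**Proof** Changing measure gives $P_\theta^n(R_n\ge u\log n)\ge\frac12n^{-\rho'}$ for large $n=2^i$. For general $n$, apply this at the largest power of two not exceeding $n$. By F3, the remaining steps add at least $-\log2$ to the regret with conditional probability at least $1/2$.

So $F=\{R_n\ge u\log n-K\}$ has probability greater than $n^{-\rho}$ for large $n$. This bounds $H_n$. The source $P_\theta^n(\cdot|F)$ has divergence less than $\rho\log n$, which bounds $W_n$. $\square$

We can now prove the main result.

**Theorem 1** (*the exact frontier*) Assume C1 and C2.

(i) For every interior $\theta$ and every $\lambda\in(0,1)$, uniformly over all sources $Q$,

$$E_QR_n(A^\star,\theta)\le\frac\lambda{1-\lambda}\mathrm{KL}(Q\|P_\theta^n)+\Big(\frac12\operatorname{tr}(J_DJ_\lambda^{-1})+o(1)\Big)\log n.$$

For every $\rho>0$, both $W_n(A^\star,\theta,\rho)$ and $H_n(A^\star,\theta,\rho)$ are at most $(\Psi(\rho)+o(1))\log n$.

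(ii) For every learner $A$, Lebesgue-almost every $\theta$ and every $\rho>0$, both $W_n(A,\theta,\rho)$ and $H_n(A,\theta,\rho)$ are at least $(\Psi(\rho)-o(1))\log n$.

**Proof** Let $\beta_t=\sum_{i\le t}B(z_i)$. Restrict $\pi_0$ to the copy of $\Theta$ shrunk by a factor $\beta_t$ towards a point $\vartheta\in\Theta$. For $L=L_D$ or $L=L_G$, computed on $t$ points, this gives

$$\log\int e^L\,d\pi_0\ge L(\vartheta)-k\log\beta_t-\operatorname{diam}\Theta.\tag{12}$$

Let $M_0=\int e^{L_G(\vartheta)-L_G(\theta)}\pi_0(d\vartheta)$, computed on the first $T$ points. The event $\beta_T\le T^2$ is overwhelming.

(i) Let $\lambda$ be rational. On the first $T$ points, Lemma 1 and Taylor's formula give

$$(L_D+sL_G)(\hat\theta_{\lambda,T})-(L_D+sL_G)(\theta)=U_T(J_D+sJ_G)+\mathcal O(T^{-1/2}).$$

Apply (12) at $\vartheta=\hat\theta_{\lambda,T}$ to both likelihoods, and use $N\preceq J_D+sJ_G$. On an overwhelming event,

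$$R_T(A^D,\theta)\le s\log M_0-U_T(N)+2k(1+s)\log T+O(1).$$

Add (10), so that $U_T(N)$ cancels. Drop the term $-U_n(N)\le0$ and apply F2. On an overwhelming event we obtain

$$R_n(A^\star,\theta)\le s\log(M_0M)+v(s)\log n+K\log T,$$

with $K$ independent of $\epsilon$. Moreover $E[M_0M]=1$.

Off this event, F2 and (12) still give $R_n(A^\star,\theta)\le k\log\beta_n+K$. By Cauchy-Schwarz, the contribution of the complement to $Ee^{R_n/s}$ tends to $0$. Since $\epsilon$ is arbitrary,

$$s\log E\,e^{R_n(A^\star,\theta)/s}\le(v(s)+o(1))\log n.\tag{13}$$

The left side is non-increasing in $s$ and $v$ is continuous, so (13) holds for all $s>0$. The bounds on $E_QR_n$ and $W_n$ follow from F1. The bound on $H_n$ follows from Markov's inequality.

(ii) Fix rational $\lambda$ and $\epsilon$ in $(0,1)$, and let $Q_\theta$ be the feedback source defined by (8). Let $S$ be the source that draws its first $T$ points from $\int P_\vartheta^T\pi_0(d\vartheta)$ and then draws each $z_{t+1}$ from $P_{\hat\theta_{\lambda,t}}$. This source does not depend on $\theta$. Its density relative to $P_\theta^n$ is $M_0\hat M$.

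Let $F$ be the event that, on labels $T+1,\dots,n$, the loss of $A$ is smaller than that of the forecasts $P(c|x,\hat\theta_{\lambda,t})$ by at least $(3k+1)\log T$. This event does not depend on $\theta$ either. By F3, $S(F)\le T^{-3k-1}$. Define

$$G_\theta=\big\{M\le n^{k/2}T^{2k}M_0\hat M\big\}\cap\big\{\|\hat\theta_{\lambda,n}-\theta\|\le T/\sqrt n\big\}.$$

By (11), and by (12) at $\vartheta=\theta$, on an overwhelming event

$$\frac M{M_0\hat M}\le K\,n^{k/2}\,T^{3k/2}\,e^{U_T(V^{-1})}.$$

Lemmas 1 and 3(b) therefore give $Q_\theta(G_\theta)\to1$ for every interior $\theta$. By Fubini's theorem,

$$\int Q_\theta(F\cap G_\theta)\,d\theta\le n^{k/2}T^{2k}\cdot K\Big(\frac T{\sqrt n}\Big)^kS(F)\le\frac KT.$$

The right side is summable along $n=2^i$. Hence $Q_\theta(F)\to0$ along that sequence for almost every $\theta$. Fix a $\theta$ for which this holds for all rational $\lambda$ and $\epsilon$.

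Under $Q_\theta$, Lemma 3 and (10) give $m^{-1}\log M\to\rho_s$ and $m^{-1}\hat R\to s\rho_s+v(s)$. The first $T$ points follow $P_\theta$, so by F3 we have $R_T(A,\theta)\ge-\log T$ with probability tending to 1. Thus, along $n=2^i$ and with probability tending to 1,

$$R_n(A,\theta)\ge\big(s\rho_s+v(s)-K\epsilon\big)\log n.$$

Apply Lemma 4 and let $\epsilon\to0$. Both $W_n/\log n$ and $H_n/\log n$ then have lower limit at least $s\rho_s+v(s)$, for every rational $s$ with $\rho_s<\rho$.

If $\rho<\rho_c$, let $s$ decrease to the solution of $\rho_s=\rho$. Otherwise let $s\to0$. In both cases the bound tends to $\Psi(\rho)$. $\square$

The theorem gives a necessary and sufficient condition for the model of the inputs to be useful. Below $\rho_c$ it reduces the leading constant. From $\rho_c$ on, no algorithm gains from it at first order, outside a null set. The next result shows that the interpolation is essentially the only regular estimator that reaches the frontier.

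**Theorem 2** (*other estimators*) Let $\theta$ be interior, and let $A$ predict with $P(c|x,\tilde\theta_t)$, where $\tilde\theta_t$ is regular with influence function $\tilde\psi$. Let $\Phi$ be the lower limit of either $W_n(A,\theta,\rho)/\log n$ or $H_n(A,\theta,\rho)/\log n$.

(i) If $0<\rho<\rho_c$ and $\lambda$ attains the infimum in (1), then

$$\Phi\ge\Psi(\rho)+\tfrac12E\big[(\tilde\psi-\psi_\lambda)^\top J_D(\tilde\psi-\psi_\lambda)\big].$$

(ii) Suppose $\bar\nu=\sum_j\nu_j>0$. For the generative estimator and every $\rho>0$,

$$\Phi\ge\tfrac12\sum_j\kappa_j+\sqrt{\bar\nu\,(2\rho+4\rho^2/k)},\qquad\text{whereas}\qquad\Psi(\rho)\le\tfrac12\sum_j\kappa_j+\sqrt{2\bar\nu\rho}.$$

**Proof** (i) Take any $s$ with $\rho_s<\rho$, use the source defined by (8), and put $\chi=\tilde\psi-\psi$. Since $E\chi g^\top=0$, we have $E\chi r^\top=-E[\chi\psi^\top]V^{-1}$. Then (6) gives in turn

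$$\langle\psi,\psi\rangle\to V,\qquad\langle\chi,\psi\rangle\to0,\qquad\langle\chi,\chi\rangle\to E\chi\chi^\top.$$

By (3), the regret of $A$ after step $T$ exceeds $\hat R$ by

$$\sum\big(-\bar\chi_t^\top a+\bar\chi_t^\top J_Dh_t+\tfrac12\bar\chi_t^\top J_D\bar\chi_t\big)+O(1).$$

By (5), the first two sums are $o(m)$ in probability. The third is $(\frac12E\chi^\top J_D\chi+o(1))m$. As before, $R_T(A,\theta)\ge-\log T$ with probability tending to 1. Apply Lemma 4, let $\epsilon\to0$, and let $s$ decrease to its optimal value.

(ii) Work in canonical coordinates, and use Lemma 3 with $\psi=g$ and $r=\alpha g-\beta a^\perp$. Put $\sigma=1/(1-2\alpha)$. Then $m^{-1}\log M\to\frac\sigma2(k\alpha^2+\beta^2\bar\nu)$. By (3) and (5), the regret after step $T$, divided by $m$, tends to

$$\sigma\big(\tfrac12\operatorname{tr}J_D-\operatorname{tr}E[ar^\top]\big)=\tfrac12\sum_j\kappa_j+\sigma\beta\bar\nu.$$

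For $0<\rho'<\rho$, choose $\sigma=1+4\rho'/k$, and choose $\beta>0$ with $(\sigma\beta)^2\bar\nu=2\rho'+4\rho'^2/k$. The first limit then equals $\rho'$. Apply Lemma 4 and let $\epsilon\to0$ and $\rho'\to\rho$.

The bound on $\Psi$ follows from $v(s)\le\frac12\sum_j\kappa_j+\bar\nu/(2s)$. $\square$

Recall that $H_n$ is computed under the correct i.i.d. model. In that setting generative learning is classically optimal on average [1, 3]. Theorems 1 and 2 show that at polynomially high confidence it is strictly beaten by the hybrid whenever $\bar\nu>0$.

**Other losses** Theorem 1 extends to any proper loss $\ell(q,c)$ for which $e^{-\ell(q,c)}$ is concave in the forecast $q$, such as a suitably scaled Brier score. Replace each log-probability of a label by $-\ell$ in $L_D$, $R_n$, $a$ and C1. Let $J_D$ be the expected Hessian of the loss, put $\nu_j=\operatorname{Var}(a_j^\perp)$, and use the function $v(s)$ of (2) in place of the trace.

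The proof used the following properties of the loss, and they all persist.

- Properness gives $J_D\succeq0$ and $E[a|x]=0$ at every parameter. Differentiating the latter gives $Eag^\top=J_D$.
- F2, and the bound (12) on the loss of $A^D$, hold for exponentially weighted averages by Jensen's inequality.
- For F3, let $c\sim p$ and $Y=e^{\ell(p,c)-\ell(q,c)}$. Concavity and properness give $E\log(1+u(Y-1))\le0$ for $u\in[0,1]$. Differentiating at $u=0$ gives $EY\le1$.

**Independent data** We now return to the criterion of [1], the expected test loss after $n$ i.i.d. points from an arbitrary law $P^*$. Let $C$ denote the classification entropy under $P^*$, that is, the expected log-loss on a new point. The variance that $A$ needs at bias coefficient $s$ is

$$v_n(A,\theta,s)=n\sup_{P^*}\big\{E^*C(A_n)-C(\theta)-s\,\mathrm{KL}(P^*\|P_\theta)\big\},$$

where $E^*$ is the expectation over the sample. Such sources cannot react to the learner, so the frontier is different. Define

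$$\omega_s(\kappa)=\frac1\kappa\bigg(1-\sqrt{\frac{s(1+s)}{(\kappa+s)(1-\kappa)}}\bigg)_+,\qquad v^{\rm iid}(s)=\frac12\sum_j\kappa_j\big(1+\nu_j\,\omega_s(\kappa_j)^2\big).$$

The function $\omega_s$ vanishes near $0$ and near $1$, and we extend it by $0$ at these two points.

**Theorem 3** (*the i.i.d. frontier*) Assume C1 and C2 with $B$ bounded, and let $s>0$.

(i) There is a learner such that $\limsup_nv_n(A,\theta,s')\le v^{\rm iid}(s)$ for all interior $\theta$ and all $s'>s$.

(ii) For every learner, every interior $\theta$ and every neighbourhood $\mathcal N$ of $\theta$,
$$\liminf_n\sup_{\theta'\in\mathcal N}v_n(A,\theta',s)\ge v^{\rm iid}(s).$$

(iii) With the safeguard described in the proof, the interpolation estimator satisfies (i) with $4v^{\rm iid}(s)$ in place of $v^{\rm iid}(s)$.

**Proof** (i) Take one discriminative step from the generative estimate:

$$\tilde\theta=\hat\theta_{1,n}+\Omega(\hat\theta_{1,n})\,\nabla L_D(\hat\theta_{1,n})/n,\qquad\Omega=\omega_s(J_G^{-1}J_D)\,J_G^{-1}.$$

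Set $\Omega=0$ where $J_G$ is singular, and project $\tilde\theta$ onto $\Theta$. As a safeguard, output a maximizer of $L_D$ instead if $\max L_D-L_D(\tilde\theta)>n^{3/4}$.

As in Lemma 1, $(L_D(\vartheta)-L_D(\theta))/n$ is within $\mathcal O(n^{-1/2})$ of its mean, uniformly in $\vartheta$ and $P^*$. So outside an event of probability $o(1/n)$, the safeguard does not increase $C$, and the output has $C\le C(\theta)+2n^{-1/4}$. The excess loss is always bounded. This settles all $P^*$ with $\delta=\mathrm{KL}(P^*\|P_\theta)\ge n^{-1/5}$.

It remains to study $\tilde\theta$ along sequences with $\delta\to0$. Use canonical coordinates, and put $\eta^2=\delta+1/n$ and $\omega_j=\omega_s(\kappa_j)$. By Pinsker's inequality, the means of bounded functions move by $O(\sqrt\delta)$. The proof of Lemma 1 therefore holds under $P^*$, with $\eta$ in place of $t^{-1/2}$. Since $\Omega$ is continuous at $\theta$, we get $\tilde\theta-\theta=\mathcal O(\eta)$ and, in $L^2$,

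$$\tilde\theta-\theta=\bar g_n+\operatorname{diag}(\omega_j)\,\bar a^\perp_n+o(\eta).$$

Let $p=E^*g$ and $q=E^*a^\perp$, so that $E^*a=J_Dp+q$. Expanding $C$ to second order gives

$$E^*C(\tilde\theta)-C(\theta)=\sum_j\Big[\frac{\kappa_j(1+\nu_j\omega_j^2)}{2n}-\frac{\kappa_j}2p_j^2-p_jq_j-\Big(\omega_j-\frac{\kappa_j\omega_j^2}2\Big)q_j^2\Big]+o(\eta^2).$$

Apply F1 to the function $\sum_j(p_jg_j+q_ja_j^\perp/\nu_j)$. This gives

$$\delta\ge(\tfrac12-o(1))\sum_j(p_j^2+q_j^2/\nu_j).$$

If $\nu_j=0$, then $q_j=0$ and the terms in $q_j$ are omitted. If $\nu_j>0$, the quadratic form in $(p_j,q_j)$ in the expansion is at most $\frac s2(p_j^2+q_j^2/\nu_j)$ exactly when

$$\frac s{\nu_j}+2\omega_j-\kappa_j\omega_j^2\ge\frac1{\kappa_j+s},\quad\text{that is,}\quad(1-\kappa_j\omega_j)^2\le\frac{s(1+s)}{(\kappa_j+s)(1-\kappa_j)}.\tag{14}$$

This holds by the definition of $\omega_s$. The excess loss is thus at most $v^{\rm iid}(s)/n+s\delta+o(\delta+1/n)$, which proves (i).

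(ii) In canonical coordinates at $\theta$, consider the laws

$$P^*(x,c)=P\big(c\,|\,x,\theta+u/\sqrt n\big)\,P\big(x\,|\,\theta+(u+b)/\sqrt n\big).$$

Take as comparison point

$$\theta'_j=\theta_j+\frac1{\sqrt n}\Big(u_j+\frac{s(1-\kappa_j)}{\kappa_j+s}\,b_j\Big).$$

Uniformly over bounded $(u,b)$, Taylor's formula gives

$$n\big[C(\theta')-C(\theta+u/\sqrt n)+s\,\mathrm{KL}(P^*\|P_{\theta'})\big]\to\frac12\sum_j\gamma_jb_j^2,\qquad\gamma_j=\frac{s(1+s)\nu_j}{\kappa_j+s}.$$

Give the $u_j$ and $b_j$ independent priors with smooth, compactly supported densities. Let $\hat u$ be the posterior mean of $u$ given the sample. Since $B$ is bounded, the Bayes forecast is $P(c|x,\theta+\hat u/\sqrt n)(1+O(1/n))$. So for every learner, the prior average of $n[E^*C(A_n)-C(\theta+u/\sqrt n)]$ is at least

$$\tfrac12\sum_j\kappa_j\,\mathbb E(u_j-\hat u_j)^2-o(1),$$

where $\mathbb E$ averages over prior and sample.

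The van Trees inequality [23] bounds the Bayes error matrix from below by the inverse of the sum of the mean sample information and the prior information. In the limit the sample information is block diagonal, with block $\begin{pmatrix}1&1-\kappa_j\\1-\kappa_j&1-\kappa_j\end{pmatrix}$ for $(u_j,b_j)$.

Let the prior information of $u_j$ tend to $0$. Let the prior of $b_j$ approach a centred Gaussian of variance $\tau_j$, in both second moment and information. The quantity in (ii) is then at least

$$\frac12\sum_j\Big(1-\frac{1-\kappa_j}{1+\nu_j\tau_j}-\gamma_j\tau_j\Big).$$

If $\omega_j=0$, let $\tau_j\to0$. Otherwise choose $\tau_j$ so that $1/(1+\nu_j\tau_j)=1-\kappa_j\omega_j$. In both cases the $j$-th bracket becomes $\kappa_j(1+\nu_j\omega_j^2)$.

(iii) The interpolation estimator has the expansion used in (i), with $1/(\kappa_j+s)$ in place of $\omega_j$. These weights satisfy (14). Its constant is therefore $\frac12\sum_j\kappa_j(1+y_j^2)$, where $y_j=\sqrt{\nu_j}/(\kappa_j+s)$.

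If $y_j\le1$, then $1+y_j^2\le2$. If $y_j>1$, then (14) for the optimal weights gives $2\omega_j\sqrt{\nu_j}\ge y_j-1/y_j$. Hence $4(1+\nu_j\omega_j^2)\ge(y_j+1/y_j)^2\ge1+y_j^2$. $\square$

The least favourable family in (ii) is the model of Lasserre, Bishop and Minka [7], with a Gaussian coupling of variances $\tau_j/n$ in canonical coordinates. The two rival hybrids thus belong to two different minimax problems. The coupling model is least favourable among i.i.d. sources, and the interpolation is optimal against arbitrary ones.

## 4 An example

**The Gaussian model** The simulations of [1] use $P(x,c|\theta)=\frac12\phi(x;c\theta,I_k)$ with $c=\pm1$. Conditions C1 and C2 hold, $J_G=I$, and $J_D=E[\operatorname{sech}^2(\theta^\top x)\,xx^\top]$. Let $\mu=\|\theta\|>0$ and let $\xi$ be standard normal. The efficiencies are

$$\kappa_\parallel=e^{-\mu^2/2}E[\xi^2\operatorname{sech}(\mu\xi)],\qquad\kappa_\perp=e^{-\mu^2/2}E[\operatorname{sech}(\mu\xi)],$$

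the second with multiplicity $k-1$. Both are at most $e^{-\mu^2/2}$. Hence $\rho_c\ge\frac k2(e^{\mu^2/2}-1)$, and the range in which a hybrid helps grows exponentially with the separation.

**Size of the gain** The discriminative estimator is regular with influence function $J_D^{-1}a$. By Lemmas 2 to 4 with $r=0$, its constant is at least $k/2$ for every $\rho>0$.

Take $\rho=\frac k4\sqrt{k/\bar\nu}$. By Theorem 2(ii), the constant of the generative estimator is also at least $k/2$. On the other hand, $\bar\nu\le ke^{-\mu^2/2}$ gives

$$\Psi(\rho)\le\frac k2\big(e^{-\mu^2/2}+\sqrt2\,e^{-\mu^2/8}\big)\le\frac k2\cdot3e^{-\mu^2/8}.$$

So the adaptive hybrid beats the better of the two pure methods by a factor of at least $e^{\mu^2/8}/3$ in the leading term.

Table 1 evaluates the formulas at $\theta=(1.5,1.5)$, the centre of the inputs in [1]. Numerical integration gives $\kappa_\parallel\approx0.015$, $\kappa_\perp\approx0.051$ and $\rho_c\approx42$.

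| $\rho$ | optimal $\lambda$ | hybrid, $\Psi(\rho)$ | generative, lower bound | discriminative, lower bound |
|---|---|---|---|---|
| 0.37 | 0.20 | 0.24 | 0.29 | 1 |
| 1.4 | 0.10 | 0.40 | 0.68 | 1 |
| 3.9 | 0.05 | 0.58 | 1.6 | 1 |
| 18 | 0.01 | 0.91 | 6.7 | 1 |

**Table 1. Rounded coefficients of $\log n$ in $W_n$ and $H_n$, computed from the formulas.**

## 5 Conclusion

The convex combination of joint and conditional log-likelihoods solves a minimax problem over all learning algorithms. Its bias-variance decomposition (1) is the exact value of that problem, and its weight can be learned at no first-order cost. Against unrestricted misspecification, modelling the inputs helps precisely below the threshold $\rho_c$. For i.i.d. data at a single sample size we obtained a second exact frontier, which the interpolation matches within a factor of four.

Apart from Proposition 1, the results are first-order statements about regular models of fixed dimension. Singular latent-variable models, dimensions that grow with $n$, and the 0-1 loss are not covered.
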